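# An irrepresentable-type threshold for nonlocal priors: selection consistency and Bernstein–von Mises theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian linear regression under spike and slab priors with a fixed nonlocal slab, allowing the true model to grow. We assume bounded coefficients, bounded sparse eigenvalues and a prior that controls multiplicity. For each such design, and for a class of slabs containing the moment, inverse moment and exponential moment densities, we find up to constants the smallest signal at which the posterior is uniformly selection consistent. It depends on the irrepresentable constant $\rho$ of the design, which plays no role for local slabs. For the moment prior with polynomial prior odds the threshold is $\sqrt{\log n}+\rho/\sqrt{\log n}$ standard errors, and $\rho$ can be of order $\sqrt s$ for models of size $s$. For $s=o(n)$ and signals above a minimal level, we also give necessary and sufficient conditions for the Bernstein–von Mises theorem, for single coefficients and, under the moment prior, for the whole vector. Under further growth conditions these results allow an unknown error variance.

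## 1. Introduction

In variable selection, a Bernstein–von Mises (BVM) theorem makes two assertions. The posterior finds the true model, and within that model it is close to the normal law centered at the least squares estimator. For local priors, whose slabs do not vanish at zero, both are well studied. On well conditioned designs, selection needs signals of only about $\sqrt{\log p}$ standard errors. See Castillo, Schmidt-Hieber and van der Vaart (2015) for Laplace slabs, and Yang, Wainwright and Jordan (2016) for $g$-priors.

Nonlocal priors (Johnson and Rossell, 2010) vanish at zero so that irrelevant covariates are discarded faster. Their selection consistency was proved by Johnson and Rossell (2012), Shin, Bhattacharya and Johnson (2018), and Cao, Khare and Ghosh (2020), for nonzero coefficients that do not shrink with $n$. Rossell (2022) gave sufficient conditions and rates in a framework that allows the true model to grow. Fang and Ghosh (2024) obtained a BVM theorem for the product moment (pMoM) prior with known variance, under the conditions of Johnson and Rossell, and left the unknown variance case open. To our knowledge, the signal strength that these priors require on a given design has not been determined.

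The objective of this paper is to determine it. Let $s$ bound the size of the true model and put
$$
\gamma(G,j)=(X_G^TX_G)^{-1}X_G^TX_j,\qquad \rho=\max_{|G|\le s,\ j\notin G}\|\gamma(G,j)\|_1. \tag{1}
$$
This is the constant in the exact recovery and irrepresentable conditions of Tropp (2004) and Zhao and Yu (2006). Let $z$ be the smallest signal in standard errors. Assume bounded coefficients and conditions (C1) and (C2) of Section 3, and consider the pMoM prior with prior odds polynomial in $n$. We prove the following.

* Uniform selection consistency holds if $z$ exceeds a large multiple of $\sqrt{\log n}+\rho/\sqrt{\log n}$, and fails below a small multiple. For local slabs the second term is absent.
* If $s=o(n)$ and $z\ge C\sqrt{\log n}$, the BVM theorem for single coefficients holds uniformly if and only if $\rho/z\to0$.
* In the same range, the BVM theorem for the whole vector holds if and only if the inverse squares of the signals have a sum tending to zero.

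These statements are for known variance. Under a growth condition (C3) the first two extend to unknown variance, and the third acquires one more condition, which becomes active at $s\asymp n^{2/3}$. The first two are proved for a whole class of slabs, with rates depending on the slab. We also show that changing the slab cannot remove the polynomial loss. For known variance and $s$ a power of $n$, there is a well conditioned design on which no fixed bounded even slab that decreases to zero at the origin is uniformly consistent at a power of $s$ below $s^{1/4}$. The exponent $1/4$ is attained.

The mechanism is as follows. A nonlocal prior rewards every active coefficient for moving away from zero. An irrelevant covariate that is weakly correlated with many active ones lets all of them move at once, and the total reward can exceed its own penalty. The small displacement of a fixed number of coefficients was noted by Rossell and Telesca (2017). The weighted sums that appear below resemble the adaptive irrepresentable condition of Huang, Ma and Zhang (2008). Our proof uses no Laplace approximation. It compares each bad configuration directly with a translated good one, in the manner of a Peierls argument.

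Section 2 collects preliminary facts. Section 3 gives the selection threshold and Section 4 the BVM theorems. Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. Some Preliminary Results

### 2.1 The Hellinger criterion

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and let $TV$ denote total variation distance. Since $H^2/2\le TV\le H\le\sqrt2$, the statement $E_0H^2\to0$ is equivalent to $TV\to0$ in probability. We state theorems in the first form and prove them in the second.

### 2.2 Gaussian and chi-squared bounds

Let $U$ be a Gaussian vector with covariance at most $\kappa I$, and let $g$ be $\ell$-Lipschitz. Then for all real $t$,
$$
Ee^{t\{g(U)-Eg(U)\}}\le e^{\kappa t^2\ell^2/2},\qquad \operatorname{Var}g(U)\le\kappa E\|\nabla g(U)\|^2. \tag{2}
$$
See Boucheron, Lugosi and Massart (2013, Theorems 5.5 and 3.20). We also use $Ee^{t\chi^2_m/2}=(1-t)^{-m/2}$ for $t<1$.

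### 2.3 Notations

For $K\subset\{1,\dots,p\}$, $P_K$ is the projection on the columns of $X_K$. The true parameters are $\beta^0$ and a fixed $\sigma_0$, and $S$ is the support of $\beta^0$. The least squares estimator in model $S$ is $\hat\beta_S$. We write $\Pi$ for the posterior and $E_0$ for expectation under the truth. The letters $c,C$ denote positive constants that may change from line to line. Inequalities are asserted for all large $n$.

## 3. Selection threshold for nonlocal priors

Consider the model $Y=X\beta+\sigma\varepsilon$, where $\varepsilon\sim N(0,I_n)$ and $X$ is $n\times p$. The prior first draws a model $K$ with $|K|\le q$. For a fixed $a\ge1$ and some $w=w_n\in(0,1]$, we require
$$
(w/n)^a\le\pi(K\cup\{j\})/\pi(K)\le w\qquad(|K|<q,\ j\notin K). \tag{3}
$$
This covers the uniform prior, the priors $\pi(K)\propto w^{|K|}$ and, for $q\le p/2$, the beta-binomial$(1,1)$ prior. Given $K$ and $\sigma$, the $\beta_k/\sigma$, $k\in K$, are independent with density $h$, and the other coefficients are zero.

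The slab $h$ is bounded, even and independent of $n$. Except in Theorem 2, it is positive and continuously differentiable on $(0,\infty)$. Put $\psi=(\log h)'$. We call $h$ *nonlocal of index* $\nu\ge1$ if, for some $a_0,b_0>0$,
$$
a_0^{-1}b^{-\nu}\le\psi(b)\le a_0b^{-\nu}\quad(0<b\le b_0),\qquad |\psi(b)|\le a_0b\quad(b>b_0).
$$
The pMoM slab $h(b)\propto b^{2r}e^{-b^2/(2\tau)}$, $r=1,2,\dots$, has index 1. The inverse moment slab $|b|^{-r-1}e^{-\tau/b^2}$ and the exponential moment slab $e^{-\tau/b^2-b^2/(2\tau)}$ have index 3. We call $h$ *local*, and set $\nu=0$, if $|\psi(b)|\le a_0(1+b)$ for all $b>0$.

Define
$$
f(x)=\frac{w}{\sqrt n}\,h\Big(\frac{x}{\sqrt n}\Big),\qquad L=\log\frac nw+n^{(\nu-1)/(\nu+1)}.
$$
The number $L$ is the order of the penalty that the prior charges for an irrelevant covariate. We assume the following.

**(C1)** We have $1\le s<q\le p$. For a fixed $\kappa$, the eigenvalues of $X_K^TX_K/n$ lie in $[1/\kappa,\kappa]$ whenever $|K|\le2q$.

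**(C2)** We have $L=o(n)$. For some fixed $\delta\in(0,1)$ and every $\eta>0$, $\ p^{1+\delta}\sup_xf(x)e^{-\eta x^2}\to0$.

The second part of (C2) controls multiplicity. It holds for any slab if $p^{1+\delta}w=o(\sqrt n)$, and for $\nu>1$ if $\log p=o(L)$. For the pMoM slab it holds if $p^{1+\delta}w=o(n^{r+1/2})$, which includes the uniform model prior with $p\le n$.

Fix $B>0$. For $0<b=b_n\le B$ let
$$
\Theta(s,b)=\{\beta^0:\ 1\le|S|\le s,\ \ b\le|\beta^0_k|/\sigma_0\le B\ \text{ for }k\in S\}.
$$
Throughout, $\beta^0$ belongs to such a class.

### 3.1 Fixed $\sigma^2$ case

For later use we let $\sigma$ range over $\mathcal J_n=\{\sigma:|\sigma/\sigma_0-1|\le\zeta_n\}$, where $\zeta_n\to0$ is arbitrary. Known variance corresponds to $\zeta_n=0$. Given $\sigma$, put
$$
\theta=\sqrt n\beta/\sigma,\quad\theta^0=\sqrt n\beta^0/\sigma,\quad Z=X/\sqrt n,\quad y=Y/\sigma,\quad z=\min_{k\in S}|\theta^0_k|.
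$$
Let $\omega(K)=\pi(K)/\{\pi(\emptyset)w^{|K|}\}$. By (3), adding one element to a model of size less than $q$ multiplies $\omega$ by a factor in $[(w/n)^a,1]\subset[e^{-aL},1]$. The posterior of $\theta$ given $\sigma$ is proportional to
$$
\mu_\sigma(d\theta)=\omega(\operatorname{supp}\theta)\,e^{-\|y-Z\theta\|^2/2}\prod_{j=1}^p\varpi(d\theta_j),\qquad\varpi(dx)=\delta_0(dx)+f(x)\,dx.
$$
The next three lemmas assume (C1) and (C2), with $h$ local or nonlocal of index $\nu$.

**Lemma 1.** There is a constant $C_0$ such that:

(a) $f\le C_0/\sqrt n\le1$, and $f(x)e^{-\eta x^2}\le e^{-\eta L/C_0}$ for all $x$ and $0<\eta\le1$.

(b) $f(x)\ge\exp(-C_0L-C_0x^2/n)$ for $|x|\ge\sqrt L$. Consequently $\log p\le(2C_0+1)L$.

(c) $|(\log f)'(x)|\le C_0n^{-1/2}(x/\sqrt n)^{-\nu}$ for $0<x\le4B\sqrt n$. If $\nu\ge1$, then also $(\log f)'(x)\ge C_0^{-1}n^{-1/2}(x/\sqrt n)^{-\nu}$ for $0<x\le b_0\sqrt n$.

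For $k\in S$ define
$$
I_k=\{x:|x-\theta_k^0|\le|\theta^0_k|/2\},\qquad\lambda_k=\max\{|(\log f)'(x)|:|\theta^0_k|/4\le|x|\le2|\theta^0_k|\}.
$$
For $G\subset S$ and $m\in\mathbb R^G$ let
$$
F(m)=\int_{\mathbb R^G}e^{-\|Z_G(x-m)\|^2/2}\prod_{k\in G}f(x_k)\,dx .
$$
Let $F^\circ(m)$ be the same integral over $\prod_{k\in G}I_k$. Both equal one if $G=\emptyset$. The following inequality has no factor that grows with $|G|$, although the translation may carry coordinates into the zero of the prior.

**Lemma 2.** There is a constant $C_1$ such that for all $G\subset S$ and $m,d\in\mathbb R^G$,
$$
F^\circ(m)\le F(m+d)\exp\Big(\sum_{k\in G}\lambda_k|d_k|+\frac{C_1L}{z^2}\|d\|^2\Big).
$$
The quadratic term can be omitted if $\|d\|\le z/4$.

The force that the active coefficients exert on another coordinate is measured by
$$
A=\max_{G\subset S,\ j\notin G}\ \sum_{k\in G}\lambda_k|\gamma_k(G,j)|.
$$
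Condition (C1) gives $\|\gamma(G,j)\|\le\kappa$, so $\rho\le\kappa\sqrt s$. Together with Lemma 1(c), this gives
$$
\lambda_k\le Cn^{-1/2}|\beta^0_k/\sigma_0|^{-\nu},\qquad A\le\min\{\rho\max_k\lambda_k,\ \kappa\|\lambda\|\}. \tag{4}
$$
Let $\mathcal B=\{\beta:|\beta_j-\beta_j^0|\le|\beta^0_j|/2\text{ for all }j\}$. Every point of $\mathcal B$ has support $S$.

**Lemma 3.** There are constants $C_2,c_2$ with the following property. Suppose $z^2\ge C_2L$ on $\mathcal J_n$.

(a) If $A\le c_2z$ on $\mathcal J_n$, then $\inf_{\sigma\in\mathcal J_n}\Pi(\mathcal B\mid S,\sigma,Y)\to1$ in probability.

(b) If $A\le c_2\sqrt L$ on $\mathcal J_n$, then $\inf_{\sigma\in\mathcal J_n}\Pi(\mathcal B\mid\sigma,Y)\to1$ in probability.

Part (b) yields the upper bound in the main theorem, and part (a) is used for the lower bound.

**Theorem 1.** Let $\sigma=\sigma_0$ be known, let $h$ be nonlocal of index $\nu$, and assume (3), (C1) and (C2). Put
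$$
b^*=\sqrt{\frac Ln}+\Big(\frac{\rho}{\sqrt{nL}}\Big)^{1/\nu}.
$$
There are constants $0<c<C$, depending only on $h,a,\kappa,\delta,B$, such that
$$
\inf_{\beta^0\in\Theta(s,b)}E_0\Pi(S\mid Y)\longrightarrow
\begin{cases}1&\text{if }b\ge Cb^*,\\ 0&\text{if }b\le cb^*.\end{cases}
$$
If $h$ is local, the same holds with $b^*=\sqrt{L/n}$.

When $\log(1/w)=O(\log n)$, the thresholds are as follows.

| Slab | Order of $\sqrt n\,b^*$ |
|---|---|
| local | $\sqrt{\log n}$ |
| pMoM | $\sqrt{\log n}+\rho/\sqrt{\log n}$ |
| inverse or exponential moment | $n^{1/4}(1+\rho)^{1/3}$ |

When the term in $\rho$ dominates, the proof exhibits a false positive. A model with one irrelevant covariate added has posterior odds at least $e^L$ against the true model, with probability tending to one.

Large $\rho$ does not require strong correlations. Let $e_1,\dots,e_n$ be the standard basis, let $p=q=s+1$, and take
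$$
Z_k=e_k\quad(k\le s),\qquad Z_{s+1}=e_{s+1}+s^{-1/2}(e_1+\dots+e_s). \tag{5}
$$
The eigenvalues of $Z^TZ$ lie in $[1/3,3]$ and its off-diagonal entries are at most $s^{-1/2}$, yet $\rho\ge\sqrt s$.

A heavier penalty $L$ reduces the second term of $b^*$ and increases the first. The next theorem limits what can be gained by changing the penalty or the slab. It assumes no smoothness and no rate of vanishing.

**Theorem 2.** Let $\sigma=\sigma_0$ be known, and take the design (5) with $s=\lfloor n^\alpha\rfloor$, $0<\alpha<1$. Let $h$ be any fixed bounded even density that is nondecreasing on some interval $(0,b_0)$ and has $h(0+)=0$. Let the model prior satisfy (3) for any sequence $w$. If $\sqrt n\,b=n^{\alpha'}$ with $0<\alpha'<\alpha/4$, then
$$
\inf_{\beta^0\in\Theta(s,b)}E_0\Pi(S\mid Y)\not\to1 .
$$

The exponent is sharp. By Theorem 1, the pMoM slab with $w=e^{-\sqrt s}$ is uniformly consistent on this design once $\sqrt n\,b\ge Cs^{1/4}$. A local slab with $w=p^{-2}$ needs only $\sqrt n\,b\ge C\sqrt{\log n}$.

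### 3.2 Unknown $\sigma^2$ case

Now let $\sigma^2\sim IG(n_0/2,d_0/2)$, independently of $K$, with $n_0,d_0>0$ fixed. We add one condition.

**(C3)** We have $sL=o(n)$, and either $q\log(ep/q)=o(n)$ or $\limsup p/n<1$.

**Lemma 4.** Under (C1)–(C3), $E_0\Pi(|\sigma/\sigma_0-1|>\zeta\mid Y)\to0$ for every $\zeta>0$, uniformly over $\bigcup_{b>0}\Theta(s,b)$.

**Theorem 3.** If (C3) is added to its assumptions, Theorem 1 remains true under the inverse gamma prior on $\sigma^2$.

## 4. Bernstein–von Mises theorem for nonlocal priors

In this section we assume (3), (C1), (C2) and $s=o(n)$, and also (C3) when the variance is unknown. We take $b\ge C\sqrt{L/n}$, where $C$ is a sufficiently large constant depending only on $h,a,\kappa,\delta,B$. The target law is
$$
\mathcal N=N\big(\hat\beta_S,\sigma_0^2(X_S^TX_S)^{-1}\big)\otimes\delta_{0_{S^c}}.
$$
Write $\Pi_j$ and $\mathcal N_j$ for the laws of $\beta_j$ under the posterior and under $\mathcal N$.

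**Theorem 4.** Under these assumptions, let $h$ be nonlocal of index $\nu$. For known or unknown variance,
$$
\sup_{\beta^0\in\Theta(s,b)}\max_{j\le p}E_0H^2(\Pi_j,\mathcal N_j)\to0
\quad\text{if and only if}\quad\frac{1+\rho}{\sqrt n\,b^\nu}\to0 .
$$

For $j\in S$, the error $\hat\beta_j-\beta^0_j$ is exactly normal with the variance of $\mathcal N_j$. So under this condition the equal-tailed credible intervals for the nonzero coefficients have asymptotically nominal coverage, uniformly over the class.

For the whole vector the criterion can be given for each sequence of true parameters.

**Theorem 5.** Under the same assumptions, let $h$ be the pMoM slab and let $\beta^0\in\Theta(s,b)$ be any sequence. For known variance, $E_0H^2(\Pi(\beta\in\cdot\mid Y),\mathcal N)\to0$ if and only if
$$
\sum_{k\in S}\frac{\sigma_0^2}{n(\beta^0_k)^2}\to0. \tag{6}
$$
For unknown variance, it holds if and only if (6) holds and
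$$
\frac{\sqrt{|S|}}{n}\Big(\frac{\|\beta^0\|^2}{\tau\sigma_0^2}-(2r+1)|S|\Big)\to0. \tag{7}
$$

Condition (7) is automatic if $|S|=o(n^{2/3})$. That rate is also necessary when the mean square of the nonzero coefficients stays away from the prior second moment $(2r+1)\tau\sigma_0^2$. For a fixed $\beta^0_S$ both conditions hold. This answers the question of Fang and Ghosh (2024) for the identity scale matrix and the model priors considered here.

## 5. Discussion

A fixed nonlocal slab penalizes an irrelevant covariate more heavily than a local slab does. It also allows the active coefficients to favor that covariate. Theorem 1 gives the balance of these effects for every design satisfying (C1). Theorem 2 shows that the resulting polynomial loss is shared by all fixed bounded even slabs that decrease to zero at the origin.

The lower bounds are worst-case statements, and they use signs aligned with a vector $\gamma(G,j)$. Thresholds are determined up to constants. We have not treated slabs that change with $n$, hyperpriors on $\tau$, or non-diagonal scale matrices. For slabs of index 3, condition (C3) restricts the unknown variance results to $s=o(\sqrt n)$.

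## 6. Proofs

Uniform statements are proved by considering an arbitrary sequence of true parameters.

We first record a decomposition. Let $G\subset S$, and let $D$ be disjoint from $G$, with $S\subset T=G\cup D$ and $|T|\le2q$. Put
$$
\Gamma=(Z_G^TZ_G)^{-1}Z_G^TZ_D,\quad W=Z_D-Z_G\Gamma,\quad\xi=\frac{\sigma_0}{\sigma}(P_T-P_G)\varepsilon .
$$
The columns of $\Gamma$ are the vectors $\gamma(G,j)$, $j\in D$. By (C1),
$$
\|\Gamma u\|\le\kappa\|u\|,\qquad\kappa^{-1}\|u\|^2\le\|Wu\|^2\le\kappa\|u\|^2 .
$$
If $\theta$ vanishes outside $T$ and $\Delta=\theta_D-\theta^0_D$, then
$$
\|y-Z\theta\|^2=\|(I-P_T)y\|^2+\|\xi-W\Delta\|^2+\|Z_G\{\theta_G-m(\Delta)\}\|^2, \tag{8}
$$
where $m(\Delta)=(Z_G^TZ_G)^{-1}Z_G^T(y-Z_D\theta_D)=m(0)-\Gamma\Delta$.

**Proof of Lemma 1.** Part (c) follows directly from the assumptions on $\psi$. Integrating $\psi$ gives $\log h(b)\ge-C(1+b^2)$ for $b$ bounded away from zero. For small $b$ it gives $\log h(b)\ge-C\log(1/b)$ if $\nu\le1$, and
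$$
-Cb^{1-\nu}\le\log h(b)\le-cb^{1-\nu}\quad\text{if }\nu>1 .
$$
Let $M=n^{(\nu-1)/(\nu+1)}$, so that $(\sqrt{M/n})^{1-\nu}=M$. Since $L\ge M$ and $L\ge\log(n/w)$, the lower bound in (b) follows. Taking $x=\sqrt L$ and $\eta=1$ in (C2) then bounds $\log p$.

Boundedness of $h$ gives $f\le Cw/\sqrt n\le C(w/n)^{1/2}$, which proves (a) for $\nu\le1$. For $\nu>1$, treat $|x|\le\sqrt M$ and $|x|>\sqrt M$ separately. In both ranges $h(x/\sqrt n)e^{-\eta x^2}\le Ce^{-c\eta M}$, and (a) follows. ∎

**Proof of Lemma 2.** Let $J=\{k\in G:|d_k|>|\theta^0_k|/4\}$. Then $|J|\le16\|d\|^2/z^2$, and $J$ is empty if $\|d\|\le z/4$.

Fix $x\in\prod_{k\in G}I_k$. Set $v_k=2\sqrt L$ if $k\in J$ and $|x_k+d_k|<\sqrt L$, and set $v_k=0$ otherwise. For $k\notin J$,
$$
f(x_k)\le f(x_k+d_k)e^{\lambda_k|d_k|}.
$$
For $k\in J$ we have $\sqrt L\le|x_k+d_k\pm v_k|\le7|d_k|+2\sqrt L$ for both signs. By Lemma 1,
$$
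f(x_k)\le1\le f(x_k+d_k\pm v_k)\,e^{CL+Cd_k^2/n}.
$$
Write $g(u)=e^{-\|Z_Gu\|^2/2}$. Since $\cosh\ge1$,
$$
g(u)\le\tfrac12e^{\|Z_Gv\|^2/2}\{g(u+v)+g(u-v)\},\qquad\|Z_Gv\|^2\le4\kappa L|J|.
$$
So the integrand of $F^\circ(m)$ at $x$ is at most the average of the integrand of $F(m+d)$ at the two points $x+d\pm v$, multiplied by
$$
\exp\Big(\sum_{k\in G}\lambda_k|d_k|+CL|J|+\frac Cn\sum_{k\in J}d_k^2\Big).
$$
The vector $v=v(x)$ takes at most $2^{|J|}$ values. On each set where it is constant, the maps $x\mapsto x+d\pm v$ are translations, so the average integrates to at most $F(m+d)$. Sum over these sets, and use the bound on $|J|$ and $1/n\le4B^2/z^2$. ∎

**Proof of Lemma 3.** Let $D(\theta)=\{j:|\theta_j-\theta^0_j|>|\theta^0_j|/2\}$, so that $\mathcal B$ is the event $D(\theta)=\emptyset$. Fix a nonempty $D$ with $|D\setminus S|\le q$. Put $D_1=D\cap S$ and $G=S\setminus D$, and use (8). The variable $\chi_D^2=\|(P_T-P_G)\varepsilon\|^2$ is chi-squared with $|D|$ degrees of freedom.

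*Step 1: two integrals.* Let $c_T=e^{-\|(I-P_T)y\|^2/2}$, and let $\mathcal E$ be the set where $|\Delta_j|>|\theta^0_j|/2$ for all $j\in D$. If $D(\theta)=D$, the support of $\theta$ contains $G$. Hence
$$
\mu_\sigma\{D(\theta)=D\}\le c_T\int_{\mathcal E}\omega(G)\,e^{-\|\xi-W\Delta\|^2/2}F^\circ(m(\Delta))\prod_{j\in D}\varpi(d\theta_j). \tag{9}
$$
Let $\mathcal Q$ be the set of $\Delta'$ with $|\Delta'_k|\le1/2$ on $D_1$ and $\Delta_j'=0$ on $D\setminus S$. It is a cube of volume one in $\mathbb R^{D_1}$, or a point of mass one if $D_1=\emptyset$. Then
$$
\mu_\sigma\{\operatorname{supp}\theta=S\}\ge c_T\int_{\mathcal Q}\omega(S)\,e^{-\|\xi-W\Delta'\|^2/2}F(m(\Delta'))\prod_{k\in D_1}f(\theta^0_k+\Delta'_k)\,d\Delta'. \tag{10}
$$

*Step 2: comparison of the integrands.* For $\Delta\in\mathcal E$ and $\Delta'\in\mathcal Q$,
$$
|D_1|\le4\|\Delta\|^2/z^2,\qquad\|W\Delta'\|\le\kappa\|W\Delta\|/z,\qquad|\Delta_j-\Delta'_j|\le2|\Delta_j|.
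$$
Put $\eta=\delta/(40\kappa)$. Since $z\to\infty$ and $\sigma/\sigma_0\to1$,
$$
\begin{aligned}
\tfrac12\|\xi-W\Delta'\|^2-\tfrac12\|\xi-W\Delta\|^2
&\le(1+o(1))\chi_D\|W\Delta\|-\tfrac12(1-o(1))\|W\Delta\|^2\\
&\le\tfrac12(1+\delta/4)\chi_D^2-4\eta\|\Delta\|^2 .
\end{aligned}
$$
The $o(1)$ terms are deterministic and uniform. The last line uses Young's inequality and $1-(1+\delta/4)^{-1}>\delta/5$.

By (3) and Lemma 1(b),
$$
\frac{\omega(G)}{\omega(S)\prod_{k\in D_1}f(\theta_k^0+\Delta'_k)}\le e^{CL|D_1|}\le e^{4CL\|\Delta\|^2/z^2}.
$$
Lemma 2 with $d=\Gamma(\Delta-\Delta')$ gives
$$
F^\circ(m(\Delta))/F(m(\Delta'))\le\exp\big(2A\|\Delta\|_1+4\kappa^2C_1L\|\Delta\|^2/z^2\big).
$$
Choose $C_2$ so large that the two terms containing $L/z^2$ sum to at most $\eta\|\Delta\|^2$. Also $2A|\Delta_j|\le A^2/\eta+\eta\Delta_j^2$. The resulting bound on the ratio of the integrands in (9) and (10) does not involve $\Delta'$. Therefore
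$$
\frac{\mu_\sigma\{D(\theta)=D\}}{\mu_\sigma\{\operatorname{supp}\theta=S\}}
\le e^{(1+\delta/4)\chi_D^2/2}\prod_{j\in D}\Big[e^{A^2/\eta}\int_{|\Delta_j|>|\theta_j^0|/2}e^{-2\eta\Delta_j^2}\,\varpi(d\theta_j)\Big]. \tag{11}
$$

*Step 3: summation over $D$.* The integral in (11) is at most $Ce^{-\eta z^2/4}$ for $j\in S$. For $j\notin S$ it excludes the atom, and is at most $C\sup_xf(x)e^{-\eta x^2}$.

Let $t=(1+\delta/2)^{-1}$. By (C2) and Lemma 1(a), the last supremum is at most both $p^{-1-\delta}$ and $e^{-\eta L/C_0}$. A weighted geometric mean of these bounds is $p^{-1/t}e^{-2c_3L}$, for a constant $c_3>0$. Since $\log p\le(2C_0+1)L$, we can enlarge $C_2$ so that $e^{-\eta z^2/8}\le p^{-1/t}e^{-2c_3L}$ as well. Choose $c_2$ with $c_2^2/\eta\le\min(c_3,\eta/8)$.

In case (b), every bracket in (11) is now at most $u_n=Cp^{-1/t}e^{-c_3L}$. In case (a) only sets $D\subset S$ occur, and their brackets obey the same bound. In either case the posterior probability of $\mathcal B^c$ is bounded, simultaneously for all $\sigma\in\mathcal J_n$, by
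$$
R=\sum_{D\ne\emptyset}u_n^{|D|}e^{(1+\delta/4)\chi_D^2/2}.
$$
Since $t<1$ and $t(1+\delta/4)<1$, subadditivity of $x\mapsto x^t$ gives
$$
E_0R^t\le\sum_{D\neq\emptyset}(Cu_n^t)^{|D|}\le\big(1+Ce^{-tc_3L}/p\big)^p-1\to0. \qquad∎
$$

**Proof of Lemma 4.** Put $v=\sigma_0^2/\sigma^2$. The posterior of $\sigma$ is its prior reweighted by $v^{n/2}\mu_\sigma(\mathbb R^p)$.

For a lower bound take $v\in[1/2,2]$. Restrict $\theta$ to the unit cube in model $S$ on which $\operatorname{sgn}(\theta^0_k)(\theta_k-\theta^0_k)\in[\sqrt L,\sqrt L+1]$ for all $k\in S$. There $\|Z(\theta-\theta^0)\|^2\le CsL=o(n)$ and $\omega(S)\prod_kf(\theta_k)\ge e^{-CsL}$. So $\mu_\sigma(\mathbb R^p)\ge\exp\{-nv/2-o_P(n)\}$ uniformly in this range of $v$. The prior charges every neighborhood of $v=1$, so the total weight is at least $\exp\{-n/2-o_P(n)\}$.

For an upper bound, Lemma 1(a) and Gaussian integration give
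$$
\mu_\sigma(\mathbb R^p)\le\sum_{|K|\le q}n^{-|K|/3}e^{-vR_K/2},\qquad R_K=\|(I-P_{K\cup S})\varepsilon\|^2 .
$$
Let $q'=q$ under the first alternative in (C3), and $q'=\min(q,n/\sqrt{\log n})$ under the second. There are $e^{o(n)}$ models with $|K|\le q'$, and $|K\cup S|=o(n)$ for all of them. A chi-squared union bound gives $R_K\ge n-o_P(n)$ simultaneously for these models. The function $\log v-v$ has its unique maximum $-1$ at $v=1$. So their total weight on $|\sigma/\sigma_0-1|>\zeta$ is at most $\exp\{-n/2-cn+o_P(n)\}$.

Larger models occur only under the second alternative. Then all $R_K\ge cn$ with probability tending to one. Their total weight is at most $2^nn^{-q'/3}e^{Cn}$ with $q'=n/\sqrt{\log n}$, which is negligible. ∎

By Lemma 4 we may choose $\zeta_n\to0$ so that $\Pi(\sigma\notin\mathcal J_n\mid Y)\to0$ in probability. We do so whenever the variance is unknown.

**Proof of Theorems 1 and 3.** It suffices to treat $\Pi(S\mid\sigma,Y)$ uniformly over $\sigma\in\mathcal J_n$. Write $b^*=b_1+b_2$, where $b_1=\sqrt{L/n}$ and $b_2=(\rho/\sqrt{nL})^{1/\nu}$, with $b_2=0$ for a local slab. Both terms tend to zero.

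*Consistency.* Let $b\ge C_*b^*$. Then $z\ge C_*\sqrt L/2$. For $\nu\ge1$, (4) gives $A\le CC_*^{-\nu}\sqrt L$. For a local slab it gives $A\le C\rho/\sqrt n=O(1)$. If $C_*$ is large, Lemma 3(b) applies.

*Inconsistency.* We choose a small $t>0$ and then a large $M\ge1$, and split the integers $n$ into two cases.

*Case 1: $b_2>Mb_1$.* Let $(S,j)$ attain the maximum in (1), and write $\gamma=\gamma(S,j)$. Take
$$
\beta^0_k=-\sigma_0\,t\,b_2\operatorname{sgn}(\gamma_k)\qquad(k\in S),
$$
with $\operatorname{sgn}0=1$. Then $tM\sqrt L/2\le z\le2t\sqrt n\,b_2$ and $A\le Ct^{-\nu}\sqrt L$. For $M$ large, depending on $t$, Lemma 3(a) applies and $z\ge4\kappa\sqrt L$.

Use (8) with $G=S$ and $D=\{j\}$. Then $m(0)=\hat\theta=\sqrt n\hat\beta_S/\sigma$, and
$$
F^\circ(\hat\theta)/F(\hat\theta)=\Pi(\mathcal B\mid S,\sigma,Y)\to1
$$
in probability. The posterior odds of $S\cup\{j\}$ against $S$ are at least
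$$
e^{-aL}\int_{\sqrt L}^{\sqrt L+1}f(x)\,e^{xW^T\xi-x^2\|W\|^2/2}\,\frac{F(\hat\theta-x\gamma)}{F(\hat\theta)}\,dx. \tag{12}
$$
For $x$ in this range and $u_k\in I_k$, the choice of signs gives
$$
|u_k-x\gamma_k|=|u_k|+x|\gamma_k|\in[z/2,2z].
$$
On $[z/2,2z]$, Lemma 1(c) gives
$$
(\log f)'\ge\lambda_-:=C_0^{-1}n^{-1/2}(4tb_2)^{-\nu}=C_0^{-1}(4t)^{-\nu}\sqrt L/\rho .
$$
Translate the variable of integration and restrict it to $\prod_kI_k$. For every $m$ this yields
$$
F(m-x\gamma)=\int e^{-\|Z_G(u-m)\|^2/2}\prod_kf(u_k-x\gamma_k)\,du\ \ge\ e^{x\lambda_-\|\gamma\|_1}F^\circ(m). \tag{13}
$$
Now $W^T\xi=O_P(1)$, $\|W\|^2\le\kappa$ and $f(x)\ge e^{-2C_0L}$. So with probability tending to one, (12) is at least
$$
\exp\big[\{C_0^{-1}(4t)^{-\nu}-C\}L\big],
$$
where $C$ does not depend on $t$ or $M$. Fix $t$ so that this is at least $e^L$. Then $\Pi(S\mid\sigma,Y)\to0$ in probability.

*Case 2: $b_2\le Mb_1$.* Take $S=\{1\}$ and $\beta^0_1=\sigma_0t'b_1$. Let $v=\|Z_1\|^2$ and $\hat\theta=Z_1^Ty/v$. With probability tending to one, $|\hat\theta|\le2t'\sqrt L$. The odds of $S$ against the empty model are then at most
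$$
\int f(x)e^{vx\hat\theta-vx^2/2}dx\le e^{v\hat\theta^2}\int f(x)e^{-x^2/(4\kappa)}dx\le C\exp\Big(4\kappa t'^2L-\frac{L}{8\kappa C_0}\Big),
$$
by Lemma 1(a). This tends to zero for a small fixed $t'$.

If $b\le cb^*$ with $c=\min\{t/2,\ t'/(1+M)\}$, the vector chosen in each case belongs to $\Theta(s,b)$. ∎

**Proof of Theorem 2.** Suppose that the infimum tends to one. In this proof $z=\sqrt n\,b=n^{\alpha'}$. We have $f\le1$ and $\int f\le1$, and $f$ is nondecreasing on $(0,10z]$.

*Step 1: the slab is not too small.* Take $S=\{1\}$ and $\theta^0_1=z$. The odds of $S$ against the empty model tend to infinity in probability, and they are at most $\int f(x)e^{xy_1-x^2/2}dx$. So this integral is at least 2 at some $y_1\in[z-1,z+1]$. The region outside $[0,4z]$ contributes at most one. Hence $1\le\sqrt{2\pi}f(4z)e^{(z+1)^2/2}$, and therefore
$$
h(4b)\ge f(4z)\ge e^{-z^2},\qquad w/n\ge e^{-2z^2}. \tag{14}
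$$

*Step 2: the smoothed slab is almost flat.* Let $\phi$ be the standard normal density, and put
$$
V(u)=\log\int f(x)\phi(u-x)\,dx,\qquad\bar V(\vartheta)=EV(\vartheta+\varepsilon_1).
$$
The function $V(u)+u^2/2$ is convex. By (14) and monotonicity on $[4z,4z+1]$, we have $-C(z^2+u^2)\le V(u)\le0$. Convexity then gives $|V'(u)|\le C(z+|u|)$.

Take $S=\{1,\dots,s\}$ with all $\theta^0_k=\vartheta\in[z,9z]$, so that $y_k=\vartheta+\varepsilon_k$ for $k\le s$. By (3) and (14), the odds of the full model against $S$ are at least
$$
e^{-2az^2}\int f(x)\exp\Big[x\varepsilon_{s+1}-\frac{x^2}2+\sum_{k\le s}\{V(y_k-x/\sqrt s)-V(y_k)\}\Big]dx .
$$
Since $V''\ge-1$, the expression in square brackets is at least $xU-x^2$, where
$$
U=\varepsilon_{s+1}-s^{-1/2}\sum_{k\le s}V'(y_k).
$$
Integrate over $4z\le|x|\le4z+1$, with $x$ of the same sign as $U$. The odds are then seen to be at least $\exp\{4z|U|-(2a+26)z^2\}$.

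Uniform consistency therefore forces $P(|U|\le(a+7)z)\to1$, uniformly in $\vartheta$. Since $\operatorname{Var}U\le Cz^2$, Chebyshev's inequality gives $|EU|\le Cz$. But $EU=-\sqrt s\,\bar V'(\vartheta)$. Integrating over $\vartheta$ gives
$$
\bar V(9z)-\bar V(z)\le Cz^2/\sqrt s. \tag{15}
$$

*Step 3: removing the smoothing.* Let $N$ be standard normal. We have $f\le f(4z)$ almost everywhere on $[-4z,4z]$, and $f\le Ce^{z^2}f(4z)$ everywhere by (14). Also $P(\sqrt2|N|>3z)\le2e^{-9z^2/4}$. By Jensen's inequality,
$$
\bar V(z)\le\log Ef(z+\sqrt2N)\le\log f(4z)+Ce^{-z^2}.
$$
Monotonicity on $[8z,10z]$ gives
$$
V(9z+u)\ge\log f(8z)+\log P(|u+N|\le z).
$$
The last logarithm is at least $-Ce^{-z^2/8}$ for $|u|\le z/2$, and at least $-C(1+u^2)$ for all $u$. Hence $\bar V(9z)\ge\log f(8z)-Ce^{-z^2/16}$. With (15), this shows that for all large $n$,
$$
\log h(8b_n)-\log h(4b_n)\le Cn^{2\alpha'-\alpha/2}=Cb_n^{\,c},\qquad c=\frac{\alpha/2-2\alpha'}{1/2-\alpha'}>0 .
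$$
Since $b_n\downarrow0$ and $b_{n+1}/b_n\to1$, every interval $[x,3x/2]$ with $x$ small lies in some $[4b_n,8b_n]$. So $\log h(3x/2)-\log h(x)\le Cx^c$ for small $x$, where $h$ is positive by (14). Summing over $x=x_0(2/3)^i$ gives $h(0+)>0$, a contradiction. ∎

**Proof of Theorem 4.** Fix $j\in S$, and use (8) with $G=S\setminus\{j\}$ and $D=\{j\}$. Put $\gamma=\gamma(G,j)$ and
$$
v=\|W\|^2=1/[(Z_S^TZ_S)^{-1}]_{jj}\in[1/\kappa,\kappa].
$$
Let $\varphi$ be the $N(\hat\theta_j,1/v)$ density, where $\hat\theta=\sqrt n\hat\beta_S/\sigma$. Given $S$ and $\sigma$, the posterior density of $\theta_j$ is
$$
\pi_j(x)\propto\varphi(x)f(x)F(m(x-\theta^0_j)).
$$
Define $\pi_j^\circ$ with the same normalizing constant, replacing $F$ by $F^\circ$ and restricting $x$ to $I_j$. Then $\pi^\circ_j\le\pi_j$ and $\int\pi_j^\circ=\Pi(\mathcal B\mid S,\sigma,Y)$.

*Sufficiency.* By (4), $A+\max_k\lambda_k\to0$. Lemma 3(b) applies, which settles the coordinates outside $S$ and gives $\int\pi_j^\circ\to1$. For $x,x'\in I_j$, Lemma 2 gives
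$$
\pi_j^\circ(x)\varphi(x')\le\pi_j(x')\varphi(x)e^{R(|x-x'|)},\qquad
R(u)=(A+\lambda_j)u+\frac{C_1\kappa^2L}{z^2}u^2\,\mathbf 1\{\kappa u>z/4\}.
$$
The function $R$ is nondecreasing and tends to zero pointwise. By the choice of $C_2$ it is at most $u+u^2/(8\kappa)$.

For fixed $M$, the interval $I=[\hat\theta_j-M,\hat\theta_j+M]$ lies in $I_j$ with probability tending to one. Integrating over $x'\in I$ gives
$$
\pi_j^\circ(x)\le\varphi(x)\,e^{R(|x-\hat\theta_j|+M)}\Big/\int_I\varphi .
$$
Apply dominated convergence and then let $M\to\infty$. This gives $\int(\pi_j^\circ-\varphi)_+\to0$, and hence $TV(\pi_j,\varphi)\to0$, in probability and uniformly on $\mathcal J_n$. On the scale of $\beta_j$, the density $\varphi$ differs from $\mathcal N_j$ only by the variance factor $\sigma^2/\sigma_0^2\to1$. Averaging over $\sigma$ completes this direction.

*Necessity.* Suppose $(1+\rho)/(\sqrt n\,b^\nu)\ge t>0$ along a subsequence. Let $\rho'$ be the constant (1) with $s-1$ in place of $s$. If $G=G'\cup\{i\}$, then the $i$th entry $\gamma_i$ of $\gamma(G,j)$ is at most $\kappa$ in absolute value, and the other entries form the vector $\gamma(G',j)-\gamma_i\gamma(G',i)$. Thus $1+\rho\le(1+\kappa)(1+\rho')$.

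Choose $(G,j)$ attaining $\rho'$, and let $b'\ge b$ solve $(1+\rho)/(\sqrt n\,b'^\nu)=t$. Then $b'\to0$, because $s=o(n)$. Take $S=G\cup\{j\}$, with $\beta_j^0=\sigma_0b'$ and $\beta^0_k=-\sigma_0b'\operatorname{sgn}\gamma_k$ for $k\in G$. This vector lies in $\Theta(s,b)$. Also $A=O(1)$, so Lemma 3(b) applies.

Use the argument for (13) with a unit shift and $\lambda_-=C_0^{-1}n^{-1/2}(4b')^{-\nu}$. Since $f(x+1)\ge e^{\lambda_-}f(x)$ on $I_j$, and $\lambda_-(1+\rho')\ge c>0$, we obtain
$$
\pi_j(x+1)\ge e^{c}\,\pi_j^\circ(x)\,\varphi(x+1)/\varphi(x).
$$
Put $U=\sqrt n(\beta_j-\hat\beta_j)/\sigma$. Integrate over $x\in[\hat\theta_j,\hat\theta_j+1]$ and average over $\sigma$. This gives
$$
\Pi(1\le U\le2\mid Y)\ge e^cE\big[e^{-vU-v/2}\mathbf 1\{0\le U\le1\}\mid Y\big]-o_P(1).
$$
Pass to a subsequence on which $v$ converges. If the BVM statement held, the posterior law of $U$ would converge weakly in probability to $N(0,1/v)$. Under that law the probability on the left and the expectation on the right are equal and positive. This contradicts $c>0$. ∎

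**Proof of Theorem 5.** In this proof all rescaling uses $\sigma_0$, and $\theta\in\mathbb R^S$. Put $s_0=|S|$, $\Lambda=Z_S^TZ_S$, $u=\theta-\hat\theta$ and $v=\sigma_0^2/\sigma^2$. Under $\mathcal N$, $u\sim N(0,\Lambda^{-1})$. Let $\Sigma_0=\sum_{k\in S}(\theta^0_k)^{-2}$, which is the sum in (6), and let $\Xi$ be the expression in parentheses in (7).

Given $S$, the posterior is a conjugate law $Q$ reweighted by $\prod_k\theta_k^{2r}$. Under $Q$,
$$
\theta\mid v\sim N(\tilde\theta,v^{-1}\tilde\Lambda^{-1}),\qquad\tilde\Lambda=\Lambda+I/(n\tau),\qquad\tilde\theta=\tilde\Lambda^{-1}\Lambda\hat\theta .
$$
For known variance $v=1$. For unknown variance, $v$ is gamma with shape $(n+2rs_0+n_0)/2$ and rate $M_n/2$, where
$$
M_n=\frac{d_0}{\sigma_0^2}+\|(I-P_S)\varepsilon\|^2+\hat\theta^T(\Lambda^{-1}+n\tau I)^{-1}\hat\theta
=n-s_0+\frac{\|\beta^0\|^2}{\tau\sigma_0^2}+O_P(\sqrt n).
$$
In that case, under $Q$,
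$$
v=1-(1+o_P(1))\,\Xi/n+O_P(n^{-1/2}),\qquad|\Xi|\le Cs_0=o(n). \tag{16}
$$

*Step 1: comparison of $Q$ with $\mathcal N$.* We have $\|\tilde\theta-\hat\theta\|=O_P(\sqrt{s_0/n})$, and $\tilde\Lambda-\Lambda$ has Frobenius norm $O(\sqrt{s_0}/n)$. So, with an error $o_P(1)$ in total variation, we may replace $(\tilde\theta,\tilde\Lambda)$ by $(\hat\theta,\Lambda)$ in $Q$. For known variance this gives $TV(Q,\mathcal N)\to0$.

For unknown variance, the Hellinger affinity between $N(\hat\theta,v^{-1}\Lambda^{-1})$ and $\mathcal N$ is $\{2\sqrt v/(1+v)\}^{s_0/2}$. By (16) it tends to one under (7). If (7) fails, take a subsequence on which $\sqrt{s_0}|\Xi|/n$ is bounded below. Then $s_0\to\infty$. The statistic $(u^T\Lambda u-s_0)/\sqrt{2s_0}$ is asymptotically standard normal under $\mathcal N$, while under $Q$ it is shifted by $(1+o_P(1))\sqrt{s_0/2}\,\Xi/n$. Thus the $\theta$-marginal of $Q$ approaches $\mathcal N$ if and only if (7) holds.

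*Step 2: under (6), the posterior approaches $Q$.* Let $R_k(x)=2r\log|x|$ on $I_k$, continued along its tangent lines outside $I_k$. Put $R(\theta)=\sum_kR_k(\theta_k)$. Then $|R_k'|\le C/|\theta_k^0|$, and $R_k'$ is Lipschitz with constant $C/(\theta_k^0)^2$.

Let $\Omega=\{\beta\in\mathcal B,\ 1/2\le v\le2\}$. Since $z^2$ exceeds a large multiple of $\log n$, a Gaussian union bound gives $Q(\Omega)\to1$. By (4) and (6), $A\le C\Sigma_0^{1/2}\to0$. Lemmas 3(b) and 4 then give $\Pi(\Omega\mid Y)\to1$.

On $\Omega$ the posterior is proportional to $e^R\,dQ$. Given $v\in[1/2,2]$, the $Q$-mean of $R$ is within $C\Sigma_0$ of $R(\tilde\theta)$, and $R$ is $C\Sigma_0^{1/2}$-Lipschitz. By (2), $e^{R-R(\tilde\theta)}\to1$ in $L^1(Q(\cdot\mid v))$, uniformly in such $v$. Hence the total variation distance between the posterior and $Q$ tends to zero.

*Step 3: necessity of (6).* Suppose the BVM statement holds. Then $\Pi(S\mid Y)\to1$. The log density $\ell(u)$ of the posterior given $S$, relative to $\mathcal N$, tends to zero in probability when $u\sim N(0,\Lambda^{-1})$. By symmetry, so does $\ell(u)-\ell(-u)$.

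The $\theta$-density of $Q$ is a function of $x=u^T\Lambda u+\|\hat\theta+u\|^2/(n\tau)$. It is proportional to $e^{-x/2}$ for known variance, and otherwise to
$$
\big\{d_0/\sigma_0^2+\|(I-P_S)\varepsilon\|^2+x\big\}^{-\{n+(2r+1)s_0+n_0\}/2}.
$$
With probability tending to one, its logarithm is $C$-Lipschitz in $x\ge0$. Its contribution to $\ell(u)-\ell(-u)$ is therefore at most $C|\hat\theta^Tu|/n=O_P(\sqrt{s_0/n})$ in absolute value.

By a union bound, both points $\hat\theta\pm u$ lie in $\prod_kI_k$ with probability tending to one. Consequently
$$
R(\hat\theta+u)-R(\hat\theta-u)=4r\sum_{k\in S}u_k/\hat\theta_k+g(u)\to0\quad\text{in probability}, \tag{17}
$$
where the equality defines $g$. Condition on data with $\hat\theta\in\prod_kI_k$. The function $g$ is odd, and $|\partial_kg(u)|\le C|u_k|/(\theta^0_k)^2$. By (2), $Eg(u)^2\le C\Sigma_0/z^2=o(\Sigma_0)$. The linear term in (17) is centered normal with variance at least $c\Sigma_0$. So (17) forces $\Sigma_0\to0$, which is (6).

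Steps 1–3 together prove both equivalences. ∎
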